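\documentclass{article}
\usepackage{a4}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\newcommand{\T}{\mathcal{T}}
\newcommand{\Sk}{\mathcal{S}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\As}{\mathbb{A}^s}
\newcommand{\yb}{\overline{y}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Div}{div}

\title{Sharp adaptive convergence rates for variable energy regularization
  of elliptic optimal control problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the state-based approach to tracking problems for the Poisson equation, the energy regularization parameter is replaced on adaptive meshes by the squared local mesh size. We ask whether this retains the rate of best adaptive approximation. We consider linear finite elements in dimension $d=2,3$, and targets that can be approximated in $L^2$ with error $O(N^{-s/d})$ on bisection meshes with $N$ elements. The rate is retained for $s<1$. For $1<s\le2$, the best rate that can be guaranteed on bisection meshes is exactly $N^{-\kappa/d}$ with $\kappa=s(d+2)/(d+2s)<s$. A loss remains if all uniformly shape regular meshes, and all symmetric matrix coefficients uniformly comparable to the squared mesh size, are admitted. For $d/(d-1)\le s\le2$ and targets of some positive Sobolev regularity, the supremum of the exponents that can then be guaranteed is $s(d+1)/(d+s)$. It is approached by gluing divergence-free coefficients. In contrast, variable $L^2$ regularization retains the full rate, and a constant parameter on a suitable adaptive mesh is optimal, up to constants, in accuracy, energy cost, and number of elements at once.
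\end{abstract}

\noindent\textbf{Keywords:} optimal control, variable regularization, adaptive finite elements, approximation classes, divergence-free positive tensors

\medskip
\noindent\textbf{MSC:} 49M25, 65N30, 65N50, 41A25

\section{Introduction, motivation, and preliminaries}

Let $\Omega\subset\mathbb{R}^d$, $d=2,3$, be a bounded Lipschitz polytope. We write $\|\cdot\|$ and $(\cdot,\cdot)$ for the norm and inner product of $L^2(\Omega)$, with a subscript for subdomains. Given a target $\yb\in L^2(\Omega)$, the tracking problem with energy regularization is to minimize
\[
 \tfrac12\|y-\yb\|^2+\tfrac12\varrho\,\|u\|_{H^{-1}(\Omega)}^2
 \quad\text{subject to}\quad -\Delta y=u,\quad y\in H_0^1(\Omega).
\]
The cost of the control equals $\|\nabla y\|$, so the optimal state solves $y-\varrho\Delta y=\yb$. On quasi-uniform meshes, linear finite elements with $\varrho=h^2$ approximate the target with order $h^s$, $0\le s\le2$, according to its Sobolev regularity \cite{LSY,NS}. Moreover, the system matrix is spectrally equivalent to the mass matrix.

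Langer, L\"oscher, Steinbach, and Yang \cite{LLSY} base a nested iteration on these two facts. On an adaptive mesh $\T$, with $Y(\T)\subset H_0^1(\Omega)$ the space of continuous piecewise linear functions, they compute $y_\T\in Y(\T)$ from
\begin{equation}\label{method}
 (y_\T,w)+(\varrho_\T\nabla y_\T,\nabla w)=(\yb,w)
 \quad\text{for all } w\in Y(\T),\qquad \varrho_\T|_\tau=h_\tau^2;
\end{equation}
see \cite[Section 3.2]{LLSY}. As in \cite{LLSYa}, we take $h_\tau=|\tau|^{1/d}$. The error estimates given for \eqref{method} stop at first order, whereas those for constant $\varrho$ reach second order. This suggests the following question. \emph{If adaptive meshes approximate the target at a certain rate, can \eqref{method} attain that rate on some sequence of meshes?}

A one-dimensional example shows the difficulty. On the real line let $\yb(x)=x$, and let $\varrho(x)=h_\pm^2$ for $\pm x>0$. The solution of $y-(\varrho y')'=\yb$ with bounded error is given by
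\[
 y(x)-\yb(x)=(h_+-h_-)\,e^{-|x|/h_\pm}\qquad\text{for }\pm x>0.
\]
Thus a change of the mesh size produces an error even where the target is affine. This alone does not answer the question, since one can move such changes elsewhere, smooth the coefficient, or, for $d\ge2$, use a divergence-free matrix coefficient, which creates no error for affine targets.

Variable energy regularization was introduced in \cite{LLSYa}, with a related operator that involves an inverse diffusion problem. It is observed there that $\nabla\varrho$ contributes a first order term to the upper error bound. The analysis is therefore restricted to regularity at most $H^1$, and the experiments concern discontinuous targets. A posteriori estimates for variable $L^2$ regularization are given in \cite{PP}. Consistency errors of filters with variable width are also familiar from large eddy simulation \cite{GM}. We know of no previous result that determines the attainable rate of \eqref{method}, or bounds its error from below over all meshes and coefficients.

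Suppose that the best approximation error on bisection meshes with $N$ elements is $O(N^{-s/d})$, and put
\begin{equation}\label{kappa}
 \kappa=\frac{s(d+2)}{d+2s},\qquad \kappa^*=\frac{s(d+1)}{d+s}.
\end{equation}
For $s<1$, we show that \eqref{method} attains the same rate. For $1<s\le2$ we have $1<\kappa<\kappa^*<s$, and the optimal rate on bisection meshes is exactly $N^{-\kappa/d}$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).

We then admit arbitrary shape regular meshes and matrix coefficients comparable to $h_\tau^2I$, both chosen with knowledge of the target. Every exponent below $\kappa^*$ becomes attainable if the target also belongs to $H^t(\Omega)$ for some $t>0$ (Theorem~\ref{thm:freeupper}). No exponent above $\max\{\kappa^*,2-1/s\}<s$ can be guaranteed (Theorem~\ref{thm:freelower}). These two bounds agree for $s\ge d/(d-1)$. For $s=2$ the exponents are as follows.
\begin{center}
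\begin{tabular}{lcc}
\toprule
 & $d=2$ & $d=3$\\
\midrule
coefficient $h_\tau^2$ on bisection meshes & $4/3$ & $10/7$\\
supremum over meshes and coefficients comparable to $h_\tau^2I$ & $3/2$ & $8/5$\\
best approximation & $2$ & $2$\\
\bottomrule
\end{tabular}
\end{center}
Our lower bounds hold whatever strategy generates the meshes. Our upper bounds assert that suitable meshes exist; we do not analyze a marking strategy.

Section~\ref{sec:setting} provides the general tools. The scheme \eqref{method} is treated in Section~\ref{sec:scalar}, and general coefficients in Section~\ref{sec:matrix}. Section~\ref{sec:other} discusses two regularizations that lose nothing, and Section~\ref{sec:conclusion} lists the remaining questions.

\section{General setting and error estimates}\label{sec:setting}

\subsection{Meshes and approximation classes}

Simplices are closed. We use the bisection rule of \cite{Maubach,Stevenson}, starting from a conforming mesh $\T_0$ of simplices of type $0$ that satisfies the matching condition of \cite{Stevenson}. The Kuhn triangulation of a cube is an example. Let $\TT$ be the set of conforming refinements of $\T_0$. The generation of a simplex is the number of bisections that produced it. Unless stated otherwise, constants in $\lesssim$ and $\simeq$ depend only on $\T_0$ and $s$. We use the following known facts.
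\begin{itemize}
\item[(B1)] All descendants of $\T_0$ are uniformly shape regular. Those of generation $\gamma$ form a conforming mesh $\U_\gamma$ \cite{Stevenson}.
\item[(B2)] Every bisection partition $\mathcal P$ has a coarsest conforming refinement $\T$, its closure, and $\#\T\lesssim\#\mathcal P$. For each $\tau\in\T$ there is $\tau'\in\mathcal P$ with $h_{\tau'}+\dist(\tau,\tau')\lesssim h_\tau$; see \cite{BDD} and \cite[Theorems 5.1, 5.2, 6.1]{Stevenson}.
\item[(B3)] The overlay of $\T,\T'\in\TT$ is conforming and has at most $\#\T+\#\T'$ elements \cite{CKNS}.
\end{itemize}
By (B1), taking the closure does not increase the maximal generation.

For $N\ge\#\T_0$ we compare
\[
 \sigma_N(\yb)=\min_{\T\in\TT,\ \#\T\le N}\dist(\yb,Y(\T)),
 \qquad
 e_N(\yb)=\min_{\T\in\TT,\ \#\T\le N}\|\yb-y_\T\|,
\]
where the distance is taken in $L^2(\Omega)$. The approximation class $\As$, $0<s\le2$, consists of all $\yb$ with
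\[
 \|\yb\|_{\As}=\|\yb\|+\sup_N N^{s/d}\sigma_N(\yb)<\infty .
\]
See \cite{BDDP} for the relation of such classes to Besov spaces. The next lemma removes very small elements from a mesh. Its proof is a localization argument in the spirit of \cite{TVV}.

\begin{lemma}\label{lem:truncate}
Let $\Sk\in\TT$, and let $\Sk^\gamma$ arise from $\Sk$ by undoing all bisections beyond generation $\gamma$. Then $\Sk^\gamma\in\TT$, and for every $y\in H_0^1(\Omega)$ there is $v\in Y(\Sk^\gamma)$ with
\[
 \|\nabla v\|\lesssim\|\nabla y\|,\qquad
 \|y-v\|\lesssim\dist(y,Y(\Sk))+2^{-\gamma/d}\|\nabla y\|.
\]
\end{lemma}

\begin{proof}
Both $\Sk$ and $\U_\gamma$ refine the closure of $\Sk^\gamma$, which therefore equals $\Sk^\gamma$. Define $v=\Pi y$ at each interior vertex by evaluating the $L^2$ projection of $y$ onto affine functions on one adjacent element. This standard quasi-interpolation is locally $L^2$ stable and satisfies
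\[
 \|y-\Pi y\|_\tau+h_\tau\|\nabla\Pi y\|_\tau
 \lesssim h_\tau\|\nabla y\|_{\widetilde\tau},
\]
where $\widetilde\tau$ is the patch of $\tau$. If the patch contains an element of generation $\gamma$, then $h_\tau\lesssim2^{-\gamma/d}$. Otherwise all its elements belong to $\Sk$. In that case $\Pi w=w$ on $\tau$ for all $w\in Y(\Sk)$, and $\|y-\Pi y\|_\tau\lesssim\|y-w\|_{\widetilde\tau}$. Summing the squares proves the lemma.
\end{proof}

\subsection{Galerkin discretization and error estimates}

We call a pair $(\T,A)$ \emph{$\Lambda$-admissible} if $\T$ is any conforming simplicial mesh of $\Omega$, the matrix field $A$ is measurable and symmetric, and
\[
 \diam\tau\le\Lambda h_\tau,\qquad
 \Lambda^{-1}h_\tau^2I\le A\le\Lambda h_\tau^2I
 \quad\text{on every }\tau\in\T.
\]
Let $F\yb\in Y(\T)$ solve
\begin{equation}\label{general}
 (F\yb,w)+(A\nabla F\yb,\nabla w)=(\yb,w)\quad\text{for all }w\in Y(\T).
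\end{equation}
By the inverse inequality, the matrix of \eqref{general} is spectrally equivalent to the mass matrix. We denote by $e_N^\Lambda(\yb)$ the infimum of $\|\yb-F\yb\|$ over all $\Lambda$-admissible pairs with $\#\T\le N$.

\begin{lemma}\label{lem:error}
We have $\|v-Fv\|\le\|v\|$ for all $v\in L^2(\Omega)$. If $A$ is Lipschitz on each element and $v\in Y(\T)$, then
\[
 \|v-Fv\|^2\le C_\Lambda\Big(\sum_{\tau\in\T}\|\Div A\cdot\nabla v\|_\tau^2
 +\sum_{\tau\in\mathcal J}h_\tau^2\|\nabla v\|_\tau^2\Big),
\]
where $\mathcal J$ is the set of elements with an interior face across which $A\nabla v$ jumps.
\end{lemma}

\begin{proof}
The function $Fv$ minimizes $\|y-v\|^2+(A\nabla y,\nabla y)$ over $Y(\T)$. Comparison with $y=0$ gives the first claim. For $v\in Y(\T)$, testing with $w=v-Fv$ gives $\|w\|^2\le(A\nabla v,\nabla w)$. Now integrate by parts on each element and use $\|w\|_{L^2(\partial\tau)}\le C_\Lambda h_\tau^{-1/2}\|w\|_\tau$.
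\end{proof}

\subsection{A multilevel decomposition of the target}\label{sec:multilevel}

As usual in nonlinear approximation \cite{BDDP}, we write the target as a telescoping sum of best approximations. Let $0<s\le2$ and $\|\yb\|_{\As}\le1$. Overlays of optimal meshes give nested meshes $\Sk_k\in\TT$, $k\ge0$, with $\#\Sk_k\lesssim2^{kd}$ and $\dist(\yb,Y(\Sk_k))\lesssim2^{-ks}$. Let $v_k\in Y(\Sk_k)$ be the differences of the successive best approximations, with $v_0$ the first approximation itself. Fix $K\ge1$ and put
\[
 n=2^{Kd},\qquad \eps=2^{-Ks},\qquad \eta=\eps n^{-1/2},\qquad q=\frac{2d}{d+2}.
\]
Then
\begin{equation}\label{tail}
 \|v_k\|\lesssim2^{-ks},\qquad \Big\|\yb-\sum_{k=0}^Kv_k\Big\|\lesssim\eps.
\end{equation}
For a small $\delta>0$, fixed in the next proof, let $\eta_k=\eta\,(2^{-\delta k}+2^{-\delta(K-k)})$. Then $\sum_{k\le K}\eta_k\lesssim\eta$. For $k\le K$ and $\omega\in\Sk_k$, let $\nu_{k\omega}$ be the smallest power of two that is at least $\max\{1,(\|v_k\|_\omega/\eta_k)^q\}$. The inverse inequality and $q(1+d/2)=d$ give
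\begin{equation}\label{equi}
 \big(h_\omega\nu_{k\omega}^{-1/d}\big)^{1+d/2}\,|\nabla v_k|\lesssim\eta_k
 \quad\text{on }\omega.
\end{equation}

\begin{lemma}\label{lem:count}
We have $\sum_{k,\omega}\nu_{k\omega}^{(d-1)/d}\lesssim n$. Moreover, $\sum_{k,\omega}\nu_{k\omega}\lesssim n$ for $s<1$, and $\sum_{k,\omega}\nu_{k\omega}\lesssim\eps^{-d/\kappa}$ for $s>1$.
\end{lemma}

\begin{proof}
Let $0<r\le2$ and $a=r(s+d/2)$. H\"older's inequality yields
\begin{equation}\label{holder}
 \sum_{\omega\in\Sk_k}\|v_k\|_\omega^r\le(\#\Sk_k)^{1-r/2}\|v_k\|^r\lesssim2^{k(d-a)}.
\end{equation}
Since $\eta/\eta_k\le2^{\delta\min\{k,K-k\}}$, we obtain, if $\delta r<|d-a|$,
\[
 \sum_{k,\omega}\nu_{k\omega}^{r/q}
 \lesssim n+\sum_{k=0}^K2^{kd+(K-k)a}(\eta/\eta_k)^r
 \lesssim2^{K\max\{d,a\}}.
\]
For $r=q(d-1)/d$ we have $a<d$, because $s\le2<3d/(2(d-1))$. For $r=q$ we have $a=ds/\kappa$, which is smaller than $d$ for $s<1$ and larger than $d$ for $s>1$.
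\end{proof}

For a refinement $\T$ of $\Sk_K$, let $\partial_k\T$ be the set of its elements that have a face on the boundary of some $\omega\in\Sk_k$.

\begin{lemma}\label{lem:skeleton}
There is a refinement $\Sk\in\TT$ of $\Sk_K$ with $\#\Sk\lesssim n$ such that, for all $k\le K$ and $\omega\in\Sk_k$,
\begin{equation}\label{skeleton}
 |\tau|\le|\omega|/\nu_{k\omega}
 \quad\text{if }\tau\in\Sk,\ \tau\subset\omega,\ \tau\cap\partial\omega\ne\emptyset.
\end{equation}
Every refinement $\T\in\TT$ of $\Sk$ satisfies
\begin{equation}\label{jumps}
 \sum_{\tau\in\partial_k\T}h_\tau^2\|\nabla v_k\|_\tau^2\lesssim n\eta_k^2.
\end{equation}
\end{lemma}

\begin{proof}
For each $(k,\omega)$, bisect the descendants of $\omega$ that meet $\partial\omega$ until they satisfy \eqref{skeleton}. After $j$ generations there are $\lesssim2^{j(d-1)/d}$ such descendants, so this takes $\lesssim\nu_{k\omega}^{(d-1)/d}$ bisections. Let $\Sk$ be the closure of the overlay of all these subdivisions and $\Sk_K$. Then $\#\Sk\lesssim n$ by Lemma~\ref{lem:count} and (B2).

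Property \eqref{skeleton} is inherited by $\T$. The elements in $\omega$ with a face on $\partial\omega$ satisfy $\sum h_\tau^{d-1}\lesssim h_\omega^{d-1}$. By \eqref{equi}, their contribution to \eqref{jumps} is at most a constant times
\[
 \nu_{k\omega}^{-3/d}h_\omega^{d+2}|\nabla v_k|^2
 \lesssim\nu_{k\omega}^{(d-1)/d}\eta_k^2 .
\]
Lemma~\ref{lem:count} completes the proof.
\end{proof}

\section{Variable $H^{-1}$ regularization on bisection meshes}\label{sec:scalar}

\subsection{Upper error estimates}

We refine the interior of each $\omega$ uniformly. This may add many elements, but it keeps the number of jumps of $\varrho_\T$ of order $n$.

\begin{theorem}\label{thm:upper}
Let $\yb\in\As$. Then
\[
 e_N(\yb)\lesssim\|\yb\|_{\As}
 \begin{cases}
  N^{-s/d}&\text{for }0<s<1,\\
  N^{-\kappa/d}&\text{for }1<s\le2.
 \end{cases}
\]
\end{theorem}

\begin{proof}
Assume $\|\yb\|_{\As}\le1$. Starting from $\Sk$, treat the pairs $(k,\omega)$ one after another. Inside $\omega$, replace the current mesh by its overlay with the uniform subdivision of $\omega$ into $\nu_{k\omega}$ simplices. By \eqref{skeleton}, no element meeting $\partial\omega$ is changed. Hence (B1) and (B3) show that the mesh stays conforming. The final mesh $\T$ has at most $\#\Sk+\sum\nu_{k\omega}$ elements.

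An element $\tau\in\T\setminus\Sk$ was created in some step $(k,\omega)$. It has volume $|\omega|/\nu_{k\omega}$ and does not meet $\partial\omega$. Its neighbors therefore lie in $\omega$ and are not larger than $\tau$. Consequently, if two elements of different generations share a face, the one of higher generation belongs to $\Sk$. At most $(d+2)\#\Sk\lesssim n$ elements have such a face. By \eqref{equi}, each of them satisfies $h_\tau^2\|\nabla v_k\|_\tau^2\lesssim\eta_k^2$.

Inside $\omega\in\Sk_k$, the field $\varrho_\T\nabla v_k$ can jump only across these faces. Lemma~\ref{lem:error} and \eqref{jumps} thus give $\|v_k-Fv_k\|\lesssim n^{1/2}\eta_k$. With \eqref{tail} and the first part of Lemma~\ref{lem:error}, we obtain
\[
 \|\yb-y_\T\|\lesssim\eps+n^{1/2}\sum_k\eta_k\lesssim\eps.
\]
By Lemma~\ref{lem:count}, $\#\T\lesssim\eps^{-d/s}$ for $s<1$ and $\#\T\lesssim\eps^{-d/\kappa}$ for $s>1$. Since $K$ is arbitrary and $e_N(\yb)\le\|\yb\|$ is nonincreasing in $N$, the theorem follows.
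\end{proof}

For $s=1$, the theorem gives every exponent below $1$. Refinement along the interface shows that a piecewise constant target with a piecewise smooth interface belongs to $\As$ with $s=d/(2(d-1))\le1$. At these rates, no loss in the exponent occurs.

\subsection{Lower error estimates}

An element of $\T_0$ is an affine image of a Kuhn simplex, and bisection commutes with this map. We can thus choose affine coordinates $\xi$ in which $Q_0=[0,1]^d$ is a dyadic cube in the interior of a scaled and translated Kuhn simplex representing that element. In this subsection, cubes and lengths refer to $\xi$, which affects only constants. Let $\vartheta$ be the constant vector with $\vartheta\cdot\nabla=\partial/\partial\xi_1$.

We recall the structure of the refinement \cite{Maubach}. For each $H=2^{-\ell}$ there is a generation $\gamma$ in which every dyadic cube $Q\subset Q_0$ of side $H$ consists of $d!$ simplices. Their common refinement edge is a main diagonal of $Q$. Their children fill the $2d$ pyramids that join the center $z_Q$ to the facets of $Q$. All children in the pyramids over a facet $E$ have the same diagonal of $E$ as their refinement edge.

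Given $\T\in\TT$, call $E$ \emph{refined} if its center is a vertex of $\T$. Conformity has the following consequences. If $E$ is refined, then both pyramids over $E$ consist of elements of generation at least $\gamma+2$. The centers of the two adjacent cubes are then vertices, so these cubes consist of elements of generation at least $\gamma+1$. If $E$ is not refined, then each simplex of generation $\gamma+1$ in these pyramids is contained in an element of $\T$.

The next lemma uses a local test function, as in efficiency proofs for residual estimators \cite{Verfuerth}.

\begin{lemma}\label{lem:transition}
There is $c_0>0$ with the following property. Let $\yb$ be Lipschitz on $Q$ with $|\nabla\yb-\vartheta|\le c_0$. If exactly one of the two facets of $Q$ orthogonal to the $\xi_1$-axis is refined, then $\|\yb-y_\T\|_Q^2\gtrsim H^{d+2}$.
\end{lemma}

\begin{proof}
The function $\varphi=\max\{0,1-2|\xi-z_Q|_\infty/H\}$ is affine on each pyramid, so it belongs to $Y(\T)$. The derivative $\vartheta\cdot\nabla\varphi$ equals $2/H$ and $-2/H$ on the pyramids over the two facets, and it vanishes elsewhere. On one of these pyramids, $\varrho_\T$ equals a constant $\varrho_*\simeq H^2$. On the other, $\varrho_\T\le2^{-2/d}\varrho_*$. Let $p$ be affine with $\nabla p=\vartheta$ and $p(z_Q)=\yb(z_Q)$. By \eqref{method} and the inverse inequality,
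\begin{align*}
 H^{d+1}\lesssim|(\varrho_\T\vartheta,\nabla\varphi)|
 &=|(\yb-y_\T,\varphi)+(\varrho_\T\nabla(p-y_\T),\nabla\varphi)|\\
 &\lesssim\big(\|\yb-y_\T\|_Q+\|\yb-p\|_Q\big)H^{d/2}.
\end{align*}
Since $\|\yb-p\|_Q\lesssim c_0H^{1+d/2}$, the last term is absorbed for small $c_0$.
\end{proof}

\begin{theorem}\label{thm:lower}
For each $1<s\le2$ there is a Lipschitz continuous target $\yb\in\As\cap H_0^1(\Omega)$ such that $e_N(\yb)\gtrsim N^{-\kappa/d}$ for all $N\ge\#\T_0$.
\end{theorem}

\begin{proof}
\emph{The target.} Note that $1<\kappa<3/2$. For a large integer $L$ and $\ell\in\{L,2L,\dots\}$, put $H_\ell=2^{-\ell}$ and $m_\ell=2^{\lfloor(3-2\kappa)\ell\rfloor}$. Cut $Q_0$, orthogonally to the $\xi_1$-axis, into $m_\ell$ layers of equal thickness. We select half of them and call their middle cross sections the walls of level $\ell$. Each wall is a union of facets of dyadic cubes of side $H_\ell$. Its slab is its $H_\ell/2$-neighborhood in $Q_0$.

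The selection is inductive, and we use only layers that meet no slab of an earlier level. This is possible for large $L$, because the number of excluded layers is at most
\[
 \sum_{j<\ell}m_j(H_jm_\ell+2)\le m_\ell/2 ,
\]
where $j$ runs through the earlier levels.

For a facet $E$ of side $H_\ell$ in a wall of level $\ell$, let $\psi_E$ be the hat function at its center in the corresponding mesh $\U_{\gamma+2}$. It is supported in the two pyramids over $E$. All these supports have disjoint interiors. Fix a finite element function $y_0$ on some mesh in $\TT$ with $\nabla y_0=\vartheta$ on $Q_0$, and set
\[
 \yb=y_0+a\sum_\ell H_\ell\sum_{E\text{ of level }\ell}\psi_E .
\]
For small fixed $a>0$, this function is Lipschitz, and $|\nabla\yb-\vartheta|\le c_0$ on $Q_0$.

Refining along the walls, we see that the partial sum up to level $\ell$ is a finite element function on a mesh with
\[
 \lesssim\sum_{j\le\ell}m_jH_j^{1-d}\lesssim H_\ell^{2\kappa-2-d}=H_\ell^{-d\kappa/s}
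\]
elements. The remainder has squared norm $\lesssim\sum_{j>\ell}m_jH_j^3\lesssim H_\ell^{2\kappa}$. Hence $\yb\in\As$.

\emph{The error.} Let $\#\T\le N$. Choose the first level $\ell$ with $H_\ell^{-d}\ge8N$, and omit the index $\ell$. Each wall facet $E$ of this level starts a row of $1/(2mH)$ cubes, running in the positive $\xi_1$-direction to the end of its layer. There are $mH^{1-d}/2$ rows, with disjoint interiors. For each row, one of three cases occurs.
\begin{enumerate}
\item The facet $E$ is not refined. On a simplex of generation $\gamma+1$ over $E$, the function $y_\T-y_0$ is then affine, while $\yb-y_0=aH\psi_E$. By scaling, the squared error in the row is $\gtrsim H^{d+2}$.
\item The facet $E$ is refined, but some parallel facet in the row is not. Then Lemma~\ref{lem:transition} applies to a cube of the row and gives the same bound.
\item All these facets are refined. Then every cube of the row contains an element of $\T$.
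\end{enumerate}
The third case occurs in at most $2mHN\le mH^{1-d}/4$ rows. Summing over the other rows gives
\[
 \|\yb-y_\T\|^2\gtrsim mH^3\simeq H^{2\kappa}\simeq N^{-2\kappa/d}.\qedhere
\]
\end{proof}

\section{General meshes and matrix-valued regularization}\label{sec:matrix}

\subsection{Divergence-free coefficients and upper error estimates}

By Lemma~\ref{lem:error}, we should make $\Div A$ small. We superpose rank-one fields that are constant along straight lines. This source of divergence-free positive tensors is classical in kinetic theory; see \cite{Serre}. Related conditions on weights appear in the theory of isotropic doubling measures \cite{KMW}. The point of the next lemma is that the resulting field is comparable to a prescribed, strongly graded mesh size.

\begin{lemma}\label{lem:lines}
Let $0<\alpha<d-1$, $u_0>0$, and let finitely many $x_i\in\mathbb{R}^d$ and $r_i>0$ be given. Put
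\[
 U(x)=u_0+\sum_i(|x-x_i|+r_i)^{-\alpha},\qquad h=U^{-1/\alpha}.
\]
Then $|\nabla h|\le1$, and there is a symmetric Lipschitz matrix field $A$ on $\mathbb{R}^d$ with
\[
 \Div A=0,\qquad c\,h^2I\le A\le h^2I,
\]
where $c>0$ depends only on $\alpha$ and $d$.
\end{lemma}

\begin{proof}
With $a_i=|x-x_i|+r_i\ge h(x)$, we have $|\nabla h|\le\sum_i(h/a_i)^{1+\alpha}\le\sum_i(h/a_i)^\alpha\le1$. Using the normalized measure on the unit sphere, define
\[
 A(x)=\int_{S^{d-1}}\Big(\inf_{t\in\mathbb{R}}h(x+te)\Big)^2\,e\otimes e\;de .
\]
The scalar factor is uniformly Lipschitz in $x$, constant in the direction $e$, and at most $h(x)^2$. Hence $A$ is Lipschitz, $\Div A=0$, and $A\le h^2I$.

Fix $x$. Let $\phi_i(e)$ be the angle between $e$ and $x-x_i$, or between $e$ and any fixed direction if $x=x_i$. The line $x+\mathbb{R}e$ has distance $|x-x_i|\sin\phi_i$ from $x_i$. Therefore
\[
 \sup_tU(x+te)\le u_0+\sum_i(\sin\phi_i(e))^{-\alpha}a_i^{-\alpha}.
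\]
Since $\alpha<d-1$, the mean of the right-hand side over $e$ is at most $C_\alpha U(x)$. Thus $\inf_th(x+te)\ge(2C_\alpha)^{-1/\alpha}h(x)$ on a set of directions of measure at least $1/2$. The integral of $e\otimes e$ over any such set is uniformly positive definite.
\end{proof}

\begin{theorem}\label{thm:freeupper}
Let $1<s\le2$ and $0<\mu<\kappa^*$. There is $\Lambda=\Lambda(\T_0,s,\mu)$ such that
\[
 e_N^\Lambda(\yb)=O(N^{-\mu/d})
\]
for every $\yb\in\As$ that belongs to $H^t(\Omega)$ for some $t>0$. The meshes can be taken from $\TT$.
\end{theorem}

\begin{proof}
Assume $\|\yb\|_{\As}\le1$ and $t<1/2$. Constants may now depend on $\mu$, and those in the error and element counts also on $\yb$ and $t$.

\emph{Preparations.} Since $H^t(\Omega)=[L^2(\Omega),H_0^1(\Omega)]_t$, for each $\gamma$ there is $y\in H_0^1(\Omega)$ with $\|\yb-y\|+2^{-\gamma/d}\|\nabla y\|\lesssim2^{-\gamma t/d}$. By Lemma~\ref{lem:truncate}, the meshes $\Sk_k$ in Subsection~\ref{sec:multilevel} can thus be chosen with generations $\lesssim k+1$. As $\log\nu_{k\omega}\lesssim K$, the mesh $\Sk$ has generations $\lesssim K$. Put $G=\sum_{k\le K}|\nabla v_k|$. The inverse inequality gives $\|G\|_{L^\infty}\le2^{CK}$ and $\|\nabla v_k\|_{L^q(\omega)}\lesssim\|v_k\|_\omega$. By \eqref{holder} and $q\ge1$,
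\[
 \|G\|_{L^q(\Omega)}\lesssim\sum_k2^{k(1-s)}\lesssim1.
\]
The number $\mu_\alpha=(2d-\alpha)/(d-\alpha+d/s)$ increases from $\kappa$ to $\kappa^*$ as $\alpha$ runs from $d-2$ to $d-1$. Fix $\alpha\in(d-2,d-1)$ with $\mu_\alpha>\mu$, and set
\[
 H=\eps^{1/\mu_\alpha},\qquad \theta=\eps/H\le1,\qquad m=\theta/H\ge1.
\]
Then
\begin{equation}\label{parameters}
 m^d\theta^{-\alpha}=n,\qquad \eta=\eps^{(1+d/2)/\kappa}\le H^{1+d/2}.
\end{equation}

\emph{A coarse mesh.} Starting from $\T_0$, bisect a simplex $\zeta$ whenever it contains more than $\theta^{-\alpha}$ elements of $\Sk$, or $\int_\zeta G^q>m^{-d}$. By \eqref{parameters}, there are $\lesssim m^d$ such simplices in each generation. The process ends after $\lesssim K$ generations. The closure $\mathcal Z$ has $\lesssim Km^d$ elements, and none of them satisfies either condition.

\emph{The coefficient.} For each vertex $z$ of $\mathcal Z$, including those on $\partial\Omega$, let $\varphi_z$ be its hat function, $\Omega_z$ its support, and $\ell_z=\diam\Omega_z$. Apply Lemma~\ref{lem:lines} to
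\[
 U_z(x)=(\theta\ell_z)^{-\alpha}
 +\sum_{\tau\in\Sk,\ \tau\subset\Omega_z}(|x-x_\tau|+h_\tau)^{-\alpha},
\]
where $x_\tau$ is the barycenter of $\tau$. Denote the results by $h_z$ and $A_z$, and define
\[
 h^2=\sum_z\varphi_z^2h_z^2,\qquad A=\sum_z\varphi_z^2A_z.
\]
From $h_z\le\theta\ell_z$, $|\nabla\varphi_z|\lesssim1/\ell_z$, and $\Div A_z=0$ we obtain
\begin{equation}\label{glued}
 A\simeq h^2I,\qquad |\nabla h|\lesssim1,\qquad |\Div A|\lesssim\theta h.
\end{equation}
The sum in $U_z$ has $\lesssim\theta^{-\alpha}$ terms, and $\int_\Omega(|x-x_\tau|+h_\tau)^{-d}dx\lesssim K$. The triangle inequality in $L^{d/\alpha}(\Omega_z)$ gives $\int_{\Omega_z}h_z^{-d}\lesssim K\theta^{-d}$. At every point some $\varphi_z$ is at least $1/(d+1)$. Hence
\begin{equation}\label{volume}
 \int_\Omega h^{-d}\,dx\lesssim K^2m^d\theta^{-d}=K^2H^{-d}.
\end{equation}

\emph{The fine mesh.} On $\zeta\in\mathcal Z$, the function $h$ is at most the largest $h_z$ over the vertices of $\zeta$. Two bisection simplices with overlapping interiors are nested. It follows that $h\lesssim h_\tau$ on each $\tau\in\Sk$: use the term of $\tau$ in $U_z$ if $\tau\subset\zeta$, and the constant term if $\zeta\subset\tau$.

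Starting from $\Sk$, bisect until $\diam\tau\le\min_\tau h$, and let $\T$ be the closure. The Lipschitz bound in \eqref{glued} gives $h\simeq h_\tau$ on every element before closure, and, with (B2), also after closure. Thus $(\T,A)$ is $\Lambda$-admissible with $\Lambda$ independent of $K$ and $\yb$. By \eqref{volume}, $\#\T\lesssim K^2H^{-d}$.

\emph{The error.} Let $\omega\in\Sk_k$ and $\zeta\in\mathcal Z$ overlap. Suppose first that $\omega\subset\zeta$. By \eqref{skeleton}, $\omega$ contains $\gtrsim\nu_{k\omega}^{(d-1)/d}$ elements of $\Sk$. They all occur in $U_z$ for every vertex $z$ of $\zeta$. Since $\alpha<d-1$, it follows that $h\lesssim h_\omega\nu_{k\omega}^{-1/d}$ on $\omega$. Then \eqref{equi} gives $h^{1+d/2}|\nabla v_k|\lesssim\eta_k$. If instead $\zeta\subset\omega$, then on $\zeta$
\[
 h^{1+d/2}|\nabla v_k|\lesssim\theta^{1+d/2}\|\nabla v_k\|_{L^q(\zeta)}
 \le(\theta/m)^{1+d/2}=H^{1+d/2}.
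\]
Summing over $k$ and using \eqref{parameters}, we get $h^{1+d/2}G\lesssim KH^{1+d/2}$. With \eqref{volume}, this yields $\|hG\|\lesssim K^2H$.

Apply Lemma~\ref{lem:error} to each $v_k$. Since $A$ is continuous, the jump term is bounded by \eqref{jumps}. Together with \eqref{tail} and \eqref{glued},
\[
 \|\yb-F\yb\|\lesssim\eps+\sum_{k=0}^K\big(n^{1/2}\eta_k+\theta\|hG\|\big)
 \lesssim K^3\eps=K^3H^{\mu_\alpha}.
\]
The powers of $K\simeq\log(1/H)$ are absorbed because $\mu<\mu_\alpha$.
\end{proof}

\subsection{Lower error estimates for all admissible pairs}

We again force refinement along many parallel walls. Mesh combinatorics is now replaced by a balance of fluxes: a coefficient that is small on the walls must also be small between them. Fix $1<s\le2$ and
\[
 \max\{1,s(d-1)/d\}<b<3/2,\qquad \beta=b-1/2,\qquad
 f_m(x)=m^{-s}|\sin(\pi mx_1)|^\beta .
\]

\begin{lemma}\label{lem:cusp}
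For $\psi\in C_0^\infty(\Omega)$, the functions $\psi f_m$, $m\in\mathbb{N}$, are bounded in $\As$ and in $H_0^1(\Omega)$.
\end{lemma}

\begin{proof}
Constants may depend on $\psi$ and $b$. With $r(x)=\dist(mx_1,\mathbb{Z})$, we have $|D^j(\psi f_m)|\lesssim m^{j-s}r^{\beta-j}$ for $j=0,1,2$. Since $\beta>1/2$, the $H^1$ bound follows.

Choose $0<\lambda<1/d$ with $b\ge s(1-\lambda)$ and $4\lambda+2b\ne4$. For $0<t\le1$, put $\delta=t^{1/(1-\lambda)}$ and $h=(t/m)\max\{r,\delta\}^\lambda$. Then $|\nabla h|\le1$. Bisect until $\diam\tau\le\min_\tau h$, and take the closure. This gives $\lesssim\int_\Omega h^{-d}\lesssim(m/t)^d$ elements. On each element, either $r\le2\delta$, or $r>\delta$ and $r$ varies by at most a factor two. The squared error of nodal interpolation is therefore
\[
 \lesssim m^{-2s}\Big(\delta^{2b}+t^4\int_\delta^1r^{4\lambda+2b-5}\,dr\Big)
 \lesssim m^{-2s}(\delta^{2b}+t^4)\lesssim(t/m)^{2s}.
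\]
For $N\lesssim m^d$, it suffices to use $\|\psi f_m\|\lesssim m^{-s}$.
\end{proof}

Define $H$ by $H^{2-b}=m^{b-s-1}$. Then $mH=m^{(1-s)/(2-b)}\to0$ as $m\to\infty$, and
\begin{equation}\label{balance}
 mH^2=m^{-s}(mH)^b=H^{\mu(b)},\qquad \mu(b)=2-\frac{2-b}{s+1-b}.
\end{equation}

\begin{lemma}\label{lem:flux}
Let $Q\subset\Omega$ be a closed cube, $a>0$, and $\Lambda\ge1$. There are $c>0$ and $m_0$ such that the following holds for $m\ge m_0$. If $\yb\in L^2(\Omega)$ equals $x_1+af_m$ on $Q$, and a $\Lambda$-admissible pair satisfies $\|\yb-F\yb\|\le mH^2$, then $\#\T\ge cH^{-d}$.
\end{lemma}

\begin{proof}
Constants may depend on $Q,a,b,\Lambda$. Write $y=F\yb$ and $\Gamma=\{x:mx_1\in\mathbb{Z}\}$. Let $Q'$ be the concentric cube of half the side length. An element meeting $Q'$ is called large if $h_\tau>1/m$, and small otherwise. For large $m$, the small elements lie in $Q$. Let $\mathcal W$ be the set of small elements that meet $\Gamma$, and $\mathcal B$ the set of the other small elements.

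\emph{The mesh is fine on the walls.} Off $\Gamma$ we have $-\partial_1^2f_m\gtrsim m^{2-s}|\sin(\pi mx_1)|^{\beta-2}$. A function with $-\partial_1^2f\ge M$ on a ball of radius $r$ has $L^2$ distance $\gtrsim Mr^{2+d/2}$ from the affine functions on that ball.

Each $\tau\in\mathcal W$ contains a ball of radius $\simeq h_\tau$ that avoids $\Gamma$, and $|\sin(\pi mx_1)|\lesssim mh_\tau$ on $\tau$. For a large element $\tau$, the set $\tau\cap Q$ contains disjoint balls of radius $\simeq1/m$ that avoid $\Gamma$ and have total volume $\gtrsim|\tau|$. Hence
\[
 \|\yb-y\|_\tau^2\gtrsim
 \begin{cases}
  m^{-2s}(mh_\tau)^{2\beta}|\tau|&\text{for }\tau\in\mathcal W,\\
  m^{-2s}|\tau|&\text{for large }\tau.
 \end{cases}
\]
By \eqref{balance}, the large elements have total volume $\lesssim(mH)^{2b}$, and $\sum_{\mathcal W}h_\tau^{d-1+2b}\lesssim mH^{2b}$. The patch of $\tau\in\mathcal W$ contains a piece of $\Gamma$ of area $\gtrsim h_\tau^{d-1}$, and the patches have bounded overlap. This fact and H\"older's inequality, with $b>1$, give
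\begin{equation}\label{walls}
 \sum_{\tau\in\mathcal W}h_\tau^{d-1}\lesssim m,\qquad
 \sum_{\tau\in\mathcal W}h_\tau^{d+1}\lesssim mH^2.
\end{equation}

\emph{A test function.} Let $Z$ be the union of the large elements and the closure of $\Omega\setminus Q'$. For $0<\delta\le1$, to be fixed independently of $m$, put
\[
 \chi(x)=\min\big\{1,\,H^2\big(e^{\delta m\dist(x,Z)}-1\big)\big\}.
\]
Then $|\nabla\chi|\le\delta m(\chi+H^2)$. Moreover, $\chi=1$ at distances larger than $C(\delta m)^{-1}\log m$ from $Z$. The corresponding neighborhood of the large elements has volume $\lesssim(\delta^{-1}\log m)^d(mH)^{2b}$, which tends to zero. Thus $D=\{\chi=1\}$ has measure at least $|Q'|/2$ for large $m$.

Let $w\in Y(\T)$ have the nodal values of $\chi(x)(mx_1-\lfloor mx_1\rfloor)$. It vanishes outside the small elements. Since $0\le w\le1$, we have $|\nabla w|\lesssim1/h_\tau$ on each $\tau$. On $\tau\in\mathcal B$, the second factor is affine with gradient $me_1$ and values in $[0,1]$. With $\chi_\tau=\max_\tau\chi$, this gives
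\begin{equation}\label{test}
 |\nabla w-m\chi_\tau e_1|\lesssim\delta m(\chi_\tau+H^2)\quad\text{on }\tau\in\mathcal B.
\end{equation}

\emph{The flux balance.} Put $X=m\sum_{\tau\in\mathcal B}\chi_\tau h_\tau^2|\tau|$. From \eqref{walls} and \eqref{test},
\begin{equation}\label{flux}
 (Ae_1,\nabla w)\ge(\Lambda^{-1}-C\delta)X-CmH^2,
\end{equation}
with $C$ independent of $\delta$. Fix $\delta$ with $C\delta\le1/(2\Lambda)$.

On a small element, the oscillation of $f_m$ is $\lesssim m^{-s}(mh_\tau)^\beta$. By \eqref{balance},
\[
 h_\tau\,m^{-s}(mh_\tau)^\beta=(mH)^{1/2}H^{1-\beta}h_\tau^{1+\beta}
 \le(mH)^{1/2}(H^2+h_\tau^2).
\]
The inverse inequality for the affine function $y-x_1-af_m(x_\tau)$ therefore yields
\[
 h_\tau^2|\tau|\,|\nabla y-e_1|\lesssim h_\tau\|y-\yb\|_{L^1(\tau)}
 +(mH)^{1/2}(H^2+h_\tau^2)|\tau|.
\]
Multiply by $|\nabla w|$ and sum. Using \eqref{walls} on $\mathcal W$ and \eqref{test} on $\mathcal B$, we find
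\[
 |(A(\nabla y-e_1),\nabla w)|\lesssim mH^2+(mH)^{1/2}X.
\]
Finally, \eqref{general} gives $(A\nabla y,\nabla w)=(\yb-y,w)\lesssim mH^2$. Inserting both bounds into \eqref{flux} shows that $X\lesssim mH^2$ for large $m$.

Let $h_\T|_\tau=h_\tau$. We conclude that
\[
 \int_Dh_\T^2\,dx\le\frac Xm+\sum_{\tau\in\mathcal W}h_\tau^{d+2}\lesssim H^2.
\]
By Jensen's inequality, $\#\T\ge\int_Dh_\T^{-d}\,dx\gtrsim H^{-d}$.
\end{proof}

\begin{theorem}\label{thm:freelower}
Let $1<s\le2$ and $\overline\kappa=\max\{\kappa^*,2-1/s\}<s$. There is a target $\yb\in\As\cap H_0^1(\Omega)$ such that, for every $\Lambda$ and every $\mu>\overline\kappa$,
\[
 \limsup_{N\to\infty}N^{\mu/d}e_N^\Lambda(\yb)=\infty .
\]
For $s\ge d/(d-1)$ we have $\overline\kappa=\kappa^*$, so that $\kappa^*$ cannot be replaced by a larger number in Theorem~\ref{thm:freeupper}.
\end{theorem}

\begin{proof}
The function $\mu(b)$ in \eqref{balance} is increasing, with $\mu(1)=2-1/s$ and $\mu(s(d-1)/d)=\kappa^*$. This proves the identity in the last sentence. Choose $b_j<3/2$ strictly decreasing to $\max\{1,s(d-1)/d\}$, so that $\mu(b_j)\to\overline\kappa$.

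Let $y_0$ be a finite element function on a mesh in $\TT$ that equals $x_1$ on a ball. In this ball choose cubes $Q_j$ and smooth cutoff functions $\psi_j$ with disjoint supports and $\psi_j=1$ on $Q_j$. Write $f_m^{(j)}$ for $f_m$ with $b=b_j$. By Lemma~\ref{lem:cusp}, there are $a_j>0$ such that $a_j\psi_jf_m^{(j)}$ has norm at most $8^{-j}$ in both $\As$ and $H_0^1(\Omega)$, for all $m$. Set
\[
 \yb=y_0+\sum_{j\ge1}a_j\psi_jf_{m_j}^{(j)}\in H_0^1(\Omega).
\]
Given $N$, approximate the $j$th term with at most $2^{-j}N$ elements, or by zero if $2^{-j}N<\#\T_0$. Its error is $\lesssim4^{-j}N^{-s/d}$. By (B3), $\yb\in\As$ for any choice of the $m_j$.

Apply Lemma~\ref{lem:flux} on $Q_j$ with $\Lambda=j$, and denote its quantities by $c_j$ and $H_j$. Put $N_j=\lfloor c_jH_j^{-d}/2\rfloor$. If $m_j$ is sufficiently large, then $N_j\ge j$ and, for all $\Lambda\le j$,
\[
 e_{N_j}^\Lambda(\yb)\ge H_j^{\mu(b_j)}\ge N_j^{-(\mu(b_j)+1/j)/d}.
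\]
Letting $j\to\infty$ finishes the proof.
\end{proof}

\section{Two regularizations without loss}\label{sec:other}

\subsection{Variable $L^2$ regularization}

The variable $L^2$ regularization of \cite[Sections 3.4, 3.6]{LLSY} uses the weight $h_\tau^4$ in a mixed formulation. After elimination of the adjoint, its discrete state $\widehat y_\T$ minimizes
\[
 \|y-\yb\|^2+|y|_\T^2\quad\text{over }Y(\T),\qquad
 |y|_\T=\sup_{0\ne w\in Y(\T)}\frac{(\nabla y,\nabla w)}{\|h_\T^{-2}w\|}.
\]

\begin{theorem}\label{thm:L2}
For $0<s\le2$, $\yb\in\As$, and $N\ge\#\T_0$, there is $\T\in\TT$ with $\#\T\le N$ and $\|\yb-\widehat y_\T\|\lesssim N^{-s/d}\|\yb\|_{\As}$.
\end{theorem}

\begin{proof}
Let $\|\yb\|_{\As}\le1$ and take the mesh $\Sk$ of Lemma~\ref{lem:skeleton}. Integration by parts and \eqref{jumps} give
\[
 |v_k|_\Sk^2\lesssim\sum_{\tau\in\partial_k\Sk}h_\tau^2\|\nabla v_k\|_\tau^2\lesssim n\eta_k^2 .
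\]
Comparing $\widehat y_\Sk$ with $\sum_{k\le K}v_k$, we get $\|\yb-\widehat y_\Sk\|\lesssim\eps$, while $\#\Sk\lesssim\eps^{-d/s}$. For bounded $N$, compare with zero instead.
\end{proof}

\subsection{Constant $H^{-1}$ regularization and the cost of the control}

For a tolerance $\eps$, the least number of elements and the least energy cost are
\begin{align*}
 N(\eps)&=\min\{\#\T:\T\in\TT,\ \dist(\yb,Y(\T))\le\eps\},\\
 C(\eps)&=\min\{\|\nabla y\|:y\in H_0^1(\Omega),\ \|y-\yb\|\le\eps\}.
\end{align*}
Both can be reached by one discrete problem, up to constants.

\begin{theorem}\label{thm:constant}
Let $\yb\in L^2(\Omega)$ and $0<\eps\le\|\yb\|/2$. There are $\T\in\TT$ with $\#\T\le N(\eps)$ and a constant $0<\varrho\le\min_{\tau\in\T}h_\tau^2$ such that the solution $y$ of \eqref{general} with $A=\varrho I$ satisfies
\[
 \|y-\yb\|\lesssim\eps,\qquad \|\Delta y\|_{H^{-1}(\Omega)}=\|\nabla y\|\lesssim C(\eps).
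\]
The system matrix is spectrally equivalent to the mass matrix. All constants depend only on $\T_0$.
\end{theorem}

\begin{proof}
Let $\Sk$ attain $N(\eps)$, let $y^*$ attain $C(\eps)$, and put $H=\eps/C(\eps)$. Since $\|y^*\|\ge\eps$, Friedrichs' inequality gives $H\lesssim1$. Take the first $\gamma$ for which $\varrho:=\min_{\tau\in\U_\gamma}h_\tau^2\le H^2$. Then $\varrho\simeq2^{-2\gamma/d}\simeq H^2$. On $\T=\Sk^\gamma$, Lemma~\ref{lem:truncate} applied to $y^*$ provides $v$ with $\|v-\yb\|\lesssim\eps$ and $\|\nabla v\|\lesssim C(\eps)$. Hence
\[
 \|y-\yb\|^2+\varrho\|\nabla y\|^2\le\|v-\yb\|^2+\varrho\|\nabla v\|^2\lesssim\eps^2,
\]
which proves both estimates. The spectral equivalence follows from $\varrho\le h_\tau^2$ and the inverse inequality.
\end{proof}

\section{Conclusions and outlook}\label{sec:conclusion}

For linear elements in two and three dimensions, coupling the energy regularization to the local mesh size preserves adaptive rates below first order and lowers the guaranteed rate above it. We have determined the exact loss for the coefficient $h_\tau^2$ on bisection meshes. Matrix coefficients reduce the loss but cannot remove it. Variable $L^2$ regularization, and energy regularization with a constant parameter on a truncated adaptive mesh, avoid it.

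Several questions remain. For general coefficients and $1<s<d/(d-1)$, we have only located the optimal exponent between $\kappa^*$ and $2-1/s$. We have not decided whether the limiting exponent $\kappa^*$ itself is attained, nor whether \eqref{method} attains the rate $N^{-1/d}$ for $s=1$. The nonlocal regularization operator of \cite{LLSYa} is not covered by our proofs. It would also be useful to have a marking strategy that produces the meshes of Theorem~\ref{thm:constant} within the nested iteration of \cite{LLSY}.

\end{document}
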